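# Reaching a Shoreline on Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ship seeks a straight shore at unknown distance and direction. Does a logarithmic spiral maximize the chance of landing within $c$ times the distance? We show that it does not when $c\le 1+e^2$. In particular, a doubling polygon has a smaller median ratio than every spiral. The constant $1+e^2$ is the exact threshold for local optimality, and for $c$ near the min-max ratio the best spiral is optimal among all paths. Spirals also fail to minimize the mean escape time from a strait.

---

A ship leaves the origin at unit speed. The shore is a line at unknown distance $R$, with unknown normal direction $\omega$, and is first reached at time $T$. Finch & Zhu [1] computed the logarithmic spirals that minimize the maximum and the mean of $T/R$. The first has ratio $c_*=13.8111351795...$. Temerev [3] recently proved by computer that it is optimal among all paths, as conjectured in [2].

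We ask whether a spiral is still best for the *median* of $T/R$, or for any other quantile. Equivalently, we fix a deadline $cR$ and maximize the probability of meeting it. Symmetry, and the success of exponential strategies in minimax search [4], suggest that only the pitch should change. This turns out to be false.

A path is a 1-Lipschitz map $x:[0,\infty)\to\mathbb R^2$ with $x(0)=0$. Let $p_x(R,c)$ be the fraction of directions with $T\le cR$, and put
$$P_x(c)=\limsup_{L\to\infty}\frac1L\int_0^L p_x(e^s,c)\,ds .$$
Say that $x$ has *period* $\delta$ if $x(e^\delta t)$ is $e^\delta$ times a fixed rotation of $x(t)$. Rotate such a path at random and, following Beck & Newman [5], dilate it by $e^s$ with $s$ uniform on $[0,\delta)$. This mixed strategy reaches each shore on time with probability exactly $P_x(c)$. Conversely, by Fubini and Fatou, no mixed strategy guarantees more than $\sup_xP_x(c)$.

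The critical deadline is $1+e^2=8.3890...$. The best spiral there is $r=e^{\theta/e}$, which succeeds with probability
$$q_*=\frac14+\frac e{2\pi}=0.6826....$$
No spiral is optimal for any quantile up to $q_*$, or slightly beyond (Theorem 6). Above $q_*$ the best spiral is locally optimal (Theorem 7). For all quantiles close to 1 it is globally optimal (Theorem 8), which extends [3]. Only Theorem 8 relies on computer assistance. We do not determine the optimal path for the median, nor the exact quantile at which global optimality begins.

The nearest earlier questions seem to be partial inspection of a disk, where $R$ is known [6], and tail constraints for search on a line [7].

## 1. Planar Setting: Deadlines

Consider a piecewise smooth unit-speed path with a period. Use polar coordinates $r,\theta$, with $\theta$ real-valued. We call the path **convex** if
$$r'=\sin\alpha,\qquad r\theta'=\cos\alpha,\qquad 0\le\alpha<\pi/2,$$
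and $\theta-\alpha$ is nondecreasing, so that the ship never turns right. Write
$$\tau=\ln t,\qquad y=\frac tr,\qquad \beta=\arccos\frac yc,\qquad \Lambda=\ln\frac{\cos\alpha}{\cos\beta},$$
with $\beta=0$ if $y\ge c$.

A point with $r\ge R$ has reached the shores with $|\omega-\theta|\le\arccos(R/r)$. The union of these intervals over $t\le cR$ is an interval, whose length we call $\mu(R,c)$. Thus $p_x=\min(1,\mu/2\pi)$. We need three lemmas.

**Lemma 1.** *For a convex path, the mean of $\mu$ over a period of $\ln R$ equals the mean over a period of $\tau$ of*
$$F=y\int_{-\min(\alpha,\beta)}^{\beta}(\sin\alpha+\cos\alpha\tan\varphi)\,d\varphi .$$
*If $\alpha\le\beta$, then $F=y\,[(\alpha+\beta)\sin\alpha+\Lambda\cos\alpha]$.*

**Lemma 2.** *On the spiral $r=e^{\kappa\theta}$ we have $\kappa=\tan\alpha$ and $y=\csc\alpha$. For every $R$, the length $\mu$ equals*
$$G(c,\alpha)=\begin{cases}\alpha+\beta+\Lambda\cot\alpha&\text{if }\alpha\le\beta,\\ 2\beta&\text{if }\alpha\ge\beta.\end{cases}$$
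*The case $\alpha=\pi/2$ is the ray.*

**Lemma 3.** *Let $G(c)$ be the maximum of $G(c,\alpha)$ over $0<\alpha\le\pi/2$.*

*(i) If $1<c<1+e^2$, every maximizer $\alpha<\pi/2$ has $0<\Lambda<1$.*

*(ii) If $c\ge1+e^2$, the maximizer is unique and satisfies*
$$\sin^2\alpha\le\frac1c,\qquad \alpha+\beta\le\frac\pi2,\qquad \Lambda=1+\frac{\sin\alpha\cos(\alpha+\beta)}{\sin\beta}\ge1. \tag{1}$$
*These inequalities are equalities exactly when $c=1+e^2$. Then $\kappa=1/e$ and $G(c)=\pi/2+e$.*

**Proof of Lemma 1.** Fix a real $\omega$ and let $\varphi=\omega-\theta$. While $|\varphi|<\pi/2$, the height $\xi=r\cos\varphi$ satisfies $\xi'=\sin(\alpha+\varphi)$. Since $\alpha+\varphi$ is nonincreasing, $\xi$ rises and then falls. Each level is therefore first reached while $\varphi\ge-\alpha$. It is reached on time exactly when $t\le c\xi$, that is, when $|\varphi|\le\beta$.

On the set where both conditions hold, the map $(t,\omega)\mapsto(\xi,\omega)$ carries the measure $(\xi'/\xi)\,dt\,d\omega$ to the measure $dR\,d\omega/R$ on the shores reached on time. Integrating out $\omega$ gives $F\,d\tau$ on one side and $\mu\,dR/R$ on the other. The map commutes with the similarity that defines the period, so one period has the same mass on both sides.

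**Proof of Lemma 2.** Write $r=R\sec\varphi$ with $0\le\varphi\le\beta$. Up to a constant, $\theta=\cot\alpha\,\ln\sec\varphi$. The largest value of $\theta+\varphi$ occurs at $\varphi=\beta$, and the least value of $\theta-\varphi$ at $\varphi=\min(\alpha,\beta)$. Their difference is $G(c,\alpha)$. (Compare [3, Proposition 2.4].)

**Proof of Lemma 3.** Where $0<\beta\le\alpha$, we have $\partial G/\partial\alpha>0$. Where $\alpha<\beta$, we have $\partial G/\partial\alpha=H\csc^2\alpha$, with
$$H=\cos^2\alpha+\frac{\cos\alpha}{\sqrt{c^2-\csc^2\alpha}}-\ln(c\sin\alpha\cos\alpha)=1-\Lambda+\frac{\sin\alpha\cos(\alpha+\beta)}{\sin\beta}.$$
An interior maximizer thus has $\Lambda>0$ and $H=0$. If also $\Lambda\ge1$, then $\cos\beta\ge\sin\alpha$, so $\cot\alpha\ge e^\Lambda$ and
$$c=e^\Lambda(\cot\alpha+\tan\alpha)\ge1+e^2 .$$
This proves (i).

The first expression for $H$ is strictly decreasing for $\alpha\le\pi/4$. For $\alpha\ge\pi/4$ and $c\ge5$, the bound $\Lambda\le\ln(c/2)$ and the convexity of the cotangent give
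$$G(c,\alpha)\le\arccos(1/c)+\pi/4+\ln(c/2). \tag{2}$$

Now let $c\ge1+e^2$. At $\sin^2\alpha=1/c$ we have $\alpha+\beta=\pi/2$ and $\Lambda=\frac12\ln(c-1)\ge1$. There $H\le0$ and $G\ge\pi/2+\sqrt{c-1}$, which exceeds the right side of (2). So the maximizer is the unique zero of $H$ below $\pi/4$, and (ii) follows.

The function $G(c)$ is continuous and strictly increasing, and $G(c_*)=2\pi$.

## 2. Planar Setting: Min-Median

The best spiral median solves $G(c)=\pi$ and is numerically $5.2644...$. This is also the ratio of the two-ship spiral of Baeza-Yates & Schott [8]. To beat it, take the doubling coil of [1] and replace each turn of $180^\circ$ by a turn of $60^\circ$.

**Theorem 4.** *The polygon with vertices $(1+i\sqrt3)^j$, $j\in\mathbb Z$, has $P_x(5.24)>1/2$. Every logarithmic spiral has $P_x(5.24)<1/2$.*

**Proof of Theorem 4.** Let $c=5.24$. The polygon is convex with period $\ln2$. One edge consists of the points $1+i\tan\alpha$ with $0\le\alpha\le\pi/3$. On it,
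$$t=\sqrt3+\tan\alpha,\qquad y=2\cos(\alpha-\pi/6)\in[\sqrt3,2],$$
so $\beta>\pi/3$. Also $d\theta/d\tau\le2$, whence $\mu\le\pi+2\ln(c/\sqrt3)<2\pi$. Lemma 1 gives
$$2\pi P_x(c)\ln2=\int_0^{\pi/3}\Big[(\alpha+\beta)\tan\alpha+\ln\frac{c\cos\alpha}{y}\Big]d\alpha .$$

Let $\ell(u)=\int_0^u\ln(2\cos s)\,ds$. From $\ell(\pi/2)=0$ and the double-angle formula for the sine, $2\ell(\pi/3)=3\ell(\pi/6)$. Integrating $\alpha\tan\alpha$ by parts turns the right side into
$$\frac\pi3\ln\frac c2+\ell(\pi/6)+\int_0^{\pi/3}\beta\tan\alpha\,d\alpha .$$
Convexity of the arcsine gives $\beta\ge\pi/2-(y/2)\arcsin(2/c)$, and $\int_0^{\pi/3}y\tan\alpha\,d\alpha=\ln(2+\sqrt3)$. Therefore
$$\begin{aligned}2\pi P_x(c)\ln 2&\ge\frac\pi3\ln\frac c2+\ell(\pi/6)+\frac\pi2\ln2-\frac12\ln(2+\sqrt3)\arcsin\frac2c\\&>1.00863+0.33831+1.08879-0.25788=2.17785,\end{aligned}$$
whereas $\pi\ln2<2.17759$.

For spirals with $\alpha\ge\pi/4$, (2) gives $G<3.13$. For the others, $H$ is decreasing, and
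$$H(0.58)<0<H(0.57)<0.014,\qquad G(c,0.57)<3.1326 .$$
Hence $G<3.1326+0.01\cdot0.014\csc^2(0.57)<3.134<\pi$.

## 3. Planar Setting: Lower Quantiles

Theorem 4 reflects a general instability: Legendre's necessary condition fails when $\Lambda<1$. Fix a spiral with $\kappa=\tan\alpha_0$. Let $f$ be smooth, of period 1 and mean 0, with $f''<\kappa^{-2}$. Let $x_\delta$ be the counterclockwise unit-speed path with
$$r=t\sin\alpha_0\,\exp\big(\delta^2f(\tau/\delta)\big).$$

**Lemma 5.** *For small $\delta$, the path $x_\delta$ is convex with period $\delta$. If the spiral has $\Lambda>0$, then $\mu(R,c)=G(c,\alpha_0)+O(\delta^2)$, uniformly in $R$ and locally uniformly in $c$. The mean of $\mu$ is*
$$G(c,\alpha_0)+\kappa(1+\kappa^2)\left[\frac{1-\Lambda}2\,\delta^2\!\int_0^1 f'^2+\frac{(4-3\Lambda)\kappa^2}6\,\delta^3\!\int_0^1f'^3\right]+O(\delta^4). \tag{3}$$

**Proof of Lemma 5.** We have $y=\csc\alpha_0\,e^{-\delta^2f}$ and $\sin\alpha=(1+\delta f')/y$. Consequently
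$$\frac{d\theta}{d\tau}=\frac1\kappa-\kappa\delta f'+O(\delta^2),\qquad \frac{d\alpha}{d\tau}=\kappa f''+O(\delta),$$
so $\theta-\alpha$ increases. On $\tau$-intervals of bounded length, $\theta-\kappa^{-1}\ln r$ is constant up to $O(\delta^2)$. The proof of Lemma 2 then gives the estimate for $\mu$.

Regard $F$ as a function of $y$ and $p=\sin\alpha$. Then
$$F_p=y(\alpha+\beta-\Lambda\tan\alpha),\qquad F_{pp}=y(1-\Lambda)\sec^3\alpha,\qquad F_{ppp}=y(4-3\Lambda)\tan\alpha\sec^4\alpha .$$
Expand $F$ in the two small quantities $\delta^2f$ and $\delta f'$. The terms in $f$, $f'$ and $ff'$ have mean zero. By Lemma 1, what remains is (3).

**Theorem 6.** *There is $c_0>1+e^2$ such that, for each $1<c\le c_0$, some path with a period has larger $P_x(c)$ than every logarithmic spiral. If $c\ge4$, it also beats the ray.*

**Proof of Theorem 6.** Let $c\le1+e^2$. If the ray is the only maximizer of $G(c,\cdot)$, it is the required path. This cannot happen for $c\ge4$, because
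$$G(c,\pi/4)-G(c,\pi/2)=\frac\pi4+\arccos\frac{\sqrt2}c+\ln\frac c2-2\arccos\frac1c$$
exceeds $0.05$ at $c=4$ and increases thereafter.

Otherwise take a maximizing spiral. By Lemma 3 it has $0<\Lambda\le1$. Let $f'(s)$ be a small positive multiple of $\cos2\pi s+\cos4\pi s$, so that $\int f'^3>0$. For small $\delta$, (3) exceeds $G(c)$, while $\mu<2\pi$ throughout. Hence $2\pi P_{x_\delta}(c)>G(c)$.

The path obtained for $c=1+e^2$ keeps its advantage for slightly larger $c$, because $P_x$ is nondecreasing and $G$ is continuous.

The probability $P_{x_\delta}(c)$ is continuous in $c$, so no spiral minimizes the $q$-quantile for any $q\le q_*$.

For $4\le c<1+e^2$, the random dilation can be dropped whenever $\ln R$ has a density $g$. Indeed, $p_{x_\delta}-P_{x_\delta}$ has period $\delta$ in $\ln R$, mean zero and size $O(\delta^2)$. Its integral against any translate of $g$ is bounded by
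$$O(\delta^2)\sup_{|s|\le\delta}\|g(\cdot+s)-g\|_1=o(\delta^2),$$
which is less than the gain in (3). In particular, let $R$ be uniform on $(0,X)$, as in the linear setting of [1]. Then one deterministic path beats every spiral for all $X$ at once.

## 4. Planar Setting: Upper Quantiles

**Theorem 7.** *Let $1+e^2\le c\le c_*$. Among unit-speed paths that never return to the origin and satisfy $r'\le1/\sqrt c$ almost everywhere, the best spiral maximizes $P_x(c)$.*

These paths may move inward or reverse their sense of rotation, and they need not have a period. For $c>1+e^2$ they include, by (1), every unit-speed path whose radial speed is uniformly close to that of the best spiral. The paths $x_\delta$ are close in the same sense, so $1+e^2$ is the exact threshold for local optimality. For $1+e^2<c\le c_0$, the spiral is a local optimum but not a global one.

**Proof of Theorem 7.** Let $\alpha,\beta,\Lambda$ belong to the best spiral, and put
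$$S=\alpha+\beta,\qquad\varepsilon=\pi/2-S,\qquad\gamma=\arcsin(1/\sqrt c).$$
Since $\Lambda\ge1$, we have $\pi/2-\beta<\arcsin(1/e)<0.38$ and $\alpha>e/c_*>0.19$. Together with (1), this gives
$$0\le\varepsilon<\alpha\le\gamma,\qquad\tan\gamma\le1/e .$$

*Unfolding.* Replace $\theta'$ by $|\theta'|$. No two centers of the intervals $|\omega-\theta|\le\arccos(R/r)$ move closer. By the Kneser–Poulsen theorem on the line, the measure of their union does not decrease. (For finite families see the proof of [3, Lemma 4.2]. In general, enlarge the intervals slightly and use compactness.) It suffices to bound the measure $\mu(R,c)$ of the new union.

Now $r'=\sin\psi$ and $r\theta'=\cos\psi$, with $-\pi/2\le\psi\le\gamma$. Thus $\theta'$ is at least a positive constant times $(1+r')/(t+r)$, and $\theta$ maps $(0,\infty)$ onto $\mathbb R$.

*The support function.* Define
$$\xi(t,u)=r\cos(\theta-u),\qquad\eta(t,u)=r\sin(\theta-u),\qquad h(u)=\max_{|\theta(t)-u|\le\pi/2}\xi(t,u).$$
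Let $s(u)$ be the earliest maximizing time. The function $h$ is positive and locally Lipschitz, with $h'(u)=\eta(s(u),u)$ almost everywhere.

The function $s$ is nondecreasing. Indeed, suppose $u_1<u_2$ had maximizers with $\theta_1>\theta_2$. Exchanging them would increase the product of the two values of $\xi$, by strict concavity of $\ln\cos$. If $\theta_1=\theta_2$, the two earliest maximizers coincide.

Since $\partial_t\xi=\sin(\psi-\theta+u)\le0$ for $\gamma\le\theta-u\le\pi/2$, we have
$$\theta(t)\ge u+\gamma\quad\Longrightarrow\quad s(u)\le t. \tag{4}$$
In particular, $h'\le h\tan\gamma$.

For fixed $u$, the quantity $t-\eta(t,u)$ is nonnegative and nondecreasing in $t$. Let $W(u)$ be its value at $s(u)$. For $u_1<u_2$,
$$W(u_2)\ge s(u_1)-\eta(s(u_1),u_2)=W(u_1)+\int_{u_1}^{u_2}\xi(s(u_1),u)\,du .$$
Summing over fine partitions gives $W(u)\ge w(u):=\int_{-\infty}^uh$. Therefore
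$$t\ge s(u)\quad\Longrightarrow\quad t-\eta(t,u)\ge w(u). \tag{5}$$
Also $h\le w\tan\gamma$. Hence the function
$$t_0(\omega)=\frac{w(\omega)\sin S-h(\omega)\cos S}{\sin S-1/c}$$
is increasing and is at least a positive constant times $w(\omega)$.

*Earliest arrival.* We claim that
$$|\theta(t)-\omega-S|\le\frac\pi2\ \text{ and }\ \xi(t,\omega+S)\ge\frac tc\quad\Longrightarrow\quad t\ge t_0(\omega). \tag{6}$$
Fix such a $t$. Since $r\le t/\sqrt c$, we have $\theta(t)\ge\omega-\varepsilon+\gamma\ge\omega$. For $\omega-\varepsilon\le u\le\omega$, put
$$D(u)=t-\eta(t,u)-w(u),\qquad E(u)=h(u)-\xi(t,u).$$
Then $E\ge0$ and $D'=-E$. By (4) and (5), $D(\omega-\varepsilon)\ge0$.

Let $u_0$ be the last point of the interval at which $D\ge0$. For $u>u_0$, (5) forces $s(u)>t$, so $0\le\theta(t)-u\le\theta(s(u))-u<\pi/2$. For almost all such $u$,
$$E'(u)=h(u)\tan\big(\theta(s(u))-u\big)-\xi(t,u)\tan\big(\theta(t)-u\big)\ge0 .$$
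It follows that $D(\omega)\ge-\varepsilon E(\omega)\ge-E(\omega)\cot S$. Hence, with all functions evaluated at $\omega$,
$$\frac tc\le\xi\cos S+\eta\sin S=(h-E)\cos S+(t-w-D)\sin S\le h\cos S+(t-w)\sin S .$$
This proves (6).

*Averaging.* By (6), a direction $\omega$ counted in $\mu(R,c)$ satisfies $t_0(\omega-S)\le cR\le ch(\omega)$. Since $t_0$ increases,
$$\mu(R,c)\le S+\big|\{\omega:\ t_0(\omega)\le cR\le ch(\omega)\}\big|. \tag{7}$$
With $k=h/w$,
$$\ln\frac{ch}{t_0}=\ln\frac{(c\sin S-1)k}{\sin S-k\cos S}.$$
This is concave for $0<k\le\tan\gamma$, because $k\cot S<1/2$ there. At $k=\tan\alpha$ its value is $\Lambda$, and by (1) its slope is
$$\cot\alpha+\frac{\cos\alpha\cos S}{\sin\beta}=\Lambda\cot\alpha .$$
The tangent line therefore passes through the origin, and
$$\max\Big(0,\ln\frac{ch}{t_0}\Big)\le\Lambda\cot\alpha\;\frac{w'}w .$$

Integrate (7) against $dR/R$ over $[1,e^L]$. Only directions with $h\ge1$ and $t_0\le ce^L$ contribute to the last term. On these, $\ln w$ ranges over an interval of length at most $L+O(1)$. The integral is thus at most $(S+\Lambda\cot\alpha)L+O(1)=G(c)L+O(1)$.

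Near $c_*$ the restriction on paths can be removed.

**Theorem 8.** *There is $c_1<c_*$ such that, for $c_1\le c\le c_*$, the best spiral maximizes $P_x(c)$ among all paths.*

We perturb Temerev's certificate, and first state what is taken from [3]. Let $\beta(v)=\arccos e^{-v}$. On the set $v\ge0$, $|a|\le\pi/2$, $\beta(v)\le b\le\arccos(1/c)$, put
$$\Phi(X,Y)=ce^{-v}\sqrt{X^2+Y_+^2}-X+(a+b)_+ .$$
A $C^1$ function $V(v,a,b)$ is a *certificate for* $(c,g)$ if it satisfies the following four conditions.

- (A1) $V_a\ge(v+\ln\cos a)_+$.
- (A2) $\Phi(V_v,\,V_a-V_b)\le g$.
- (A3) $\Phi(V_v+\beta'V_b,\,V_a)\le g$ on the surface $b=\beta(v)$, including the limit $v\to0$.
- (A4) For $0<d\le\pi$, let $\tilde a=\min(a+d,\pi/2)$, $\tilde b=(b-d)_+$ and $Q=\max(0,a+b,\tilde a+\tilde b)$. Then
$$V(0,\tilde a,\tilde b)-V(0,a,b)\le2(g-Q)\operatorname{arsinh}\frac{\sin(d/2)}{\sqrt{c^2-1}} .$$

Given a certificate and a polygonal path, [3, Theorem 7.1] bounds $\int(\mu(t/c,c)-g)\,d\tau$ from above, where $\mu$ is the unfolded measure. The bound is uniform over windows that have a fixed start and have $r\ge t/c$ at both ends. The theorem is stated for $(c_*,2\pi)$, but its proof uses nothing about this pair beyond $c>1$ and $g>\pi$. Since $\mu(t/c,c)=0$ unless $r(t')\ge t'/c$ for some $t'\in[t/c,t]$, it yields $2\pi P_x(c)\le g$.

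The computer-assisted [3, Section 9 and Theorem 9.2] supplies a certificate $V_0+U$ for $(c_*,2\pi)$, where
$$V_0=\int_{-\pi/2}^a(v+\ln\cos s)_+\,ds,\qquad U_a\ge0 .$$
Inequality (A2) is strict. The left side of (A3) is continuous, and (A3) is strict except at the state $(v_*,\alpha_*)$ of the min-max spiral, where $v_*=\ln(c_*\sin\alpha_*)$. Near that state, $U$ does not depend on $a$.

**Proof of Theorem 8.** On the surface, choose a small closed rectangle $N$ about $(v_*,\alpha_*)$ in which $U$ is independent of $a$ and $\Lambda(a):=v+\ln\cos a>1$. Lemma 3 allows this. Let $k(v)=-dU/dv$ along the surface. In $N$, the left side of (A3) is
$$\Psi_c(v,a,k)=ce^{-v}\sqrt{\Lambda(a)^2+(a+\beta-k)^2}+k,$$
which is strictly convex in $k$.

For $(c,v)$ near $(c_*,v_*)$, define
$$\alpha=\arcsin(e^v/c),\qquad k_c(v)=\alpha+\beta-\Lambda(\alpha)\tan\alpha .$$
With $k=k_c(v)$, the radicand is stationary at $a=\alpha$, and its second derivative in $a$ is $2(1-\Lambda(a))\sec^2a<0$. Hence, in $N$,
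$$\Psi_c(v,a,k_c(v))\le\Psi_c(v,\alpha,k_c(v))=G(c,\alpha)\le G(c). \tag{8}$$
Moreover, $k_c(v)$ is the unique minimizer of $\Psi_c(v,\alpha,\cdot)$. So (A3) at the spiral state forces $k(v_*)=k_{c_*}(v_*)$.

Take a continuous cutoff $0\le\chi(v)\le1$ that equals 1 near $v_*$. For $c\le c_*$, put
$$V^c=V_0+\lambda_cU+\int_0^v\chi\,(\lambda_ck-k_c),\qquad\lambda_c=\frac{G(c)-\pi}\pi .$$
We check that $V^c$ is a certificate for $(c,G(c))$ when $c$ is near $c_*$.

Condition (A1) is clear. In (A4), the left side is multiplied by $\lambda_c$. The right side is multiplied by at least $\lambda_c$, because $Q\le\pi$.

Since $k-k_{c_*}$ vanishes at $v_*$, we can choose the support of $\chi$ so small that $V^{c_*}$ satisfies (A2) strictly everywhere, and (A3) strictly off the interior of $N$. Within $N$, the function $k$ has been replaced by $(1-\chi)\lambda_ck+\chi k_c$. At $c=c_*$, convexity and (8) make (A3) strict there whenever $v\ne v_*$. Near the spiral state $\chi=1$, so (8) gives (A3) for all nearby $c$. All the remaining inequalities are strict on compact sets at $c=c_*$, and so they persist.

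Finally, interpolate an arbitrary path $x$ linearly between the times $(1+\nu)^j$. The resulting polygon $z$ satisfies $|z(t)-x(t)|\le\nu t$. For $c_1\le c<c_*$ and small $\nu$,
$$2\pi P_x(c)\le2\pi P_z\Big(\frac c{1-\nu c}\Big)\le G\Big(\frac c{1-\nu c}\Big).$$
Let $\nu\to0$. The case $c=c_*$ is trivial.

## 5. Strait Setting: Min-Mean

The instability also affects means. Suppose that the ship starts midway between two parallel shores, at unknown distance $R$ from each. Equivalently, two ships follow the paths $x$ and $-x$ in search of one shore, as in [8]. Let $m(x)$ be the mean of $T/R$ over all directions and over a period of $\ln R$.

**Theorem 9.** *In a strait, every logarithmic spiral is beaten in the mean by a convex path $x_\delta$.*

**Proof of Theorem 9.** The success probability is now $\min(1,\mu/\pi)$. Let $C$ solve $G(C,\alpha_0)=\pi$, and evaluate $\beta$ and $\Lambda$ at $c=C$. Since $2\beta<\pi$, we have $\Lambda>0$.

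By Lemma 5, the length $\mu$ for $x_\delta$ passes through $\pi$ at $c=C+O(\delta^2)$. Writing a bar for the mean over a period,
$$m(x_\delta)=\int_0^\infty\overline{(1-\mu/\pi)_+}\,dc=C-\frac1\pi\int_0^C\bar\mu\,dc+O(\delta^4).$$
By Lemma 1, the last integral is the mean of
$$\hat F=y\int_{-\alpha}^\beta(\sin\alpha+\cos\alpha\tan\varphi)(C-y\sec\varphi)\,d\varphi .$$
Here $\hat F_{pp}=Cy\sec^3\alpha\,(2-\Lambda-2e^{-\Lambda})$. Expanding as in Lemma 5, with $x_0$ the spiral,
$$m(x_\delta)=m(x_0)-\frac{C\kappa(1+\kappa^2)}{2\pi}\,(2-\Lambda-2e^{-\Lambda})\,\delta^2\!\int_0^1f'^2+O(\delta^3).$$
The factor $2-\Lambda-2e^{-\Lambda}$ is positive for $0<\Lambda<1.5936...$.

Put $A=\pi/2-\alpha_0$ and $B=\pi/2-\beta$. Then $\sin B=e^{-\Lambda}\sin A$, so $B\le e^{-\Lambda}A$. The equation $G=\pi$ reads
$$\Lambda=(A+B)\cot A\le1+e^{-\Lambda}.$$
Hence $\Lambda<1.3$, and any admissible nonzero $f$ lowers the mean.

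For a single shore the same test applies, with $2\pi$ in place of $\pi$. The min-mean spiral of [1] has $\Lambda\approx1.69$ and passes it narrowly.

## Acknowledgements

The closest earlier work is Temerev's [3]. Besides his certificate, we have borrowed his use of the Kneser–Poulsen theorem for unfolding, his exchange argument for support times, and his averaging of $\mu$ over scales. Lemma 1 is a crossing count of Cauchy–Crofton type, similar to the horizon of Ghomi & Wenk [9].
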